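\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\fv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\FDR}{\mathrm{FDR}}

\title{Exact False Discovery Rate Control for Overlapping Filters of Poisson Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structures in photon-count data are often detected by filtering the counts and applying the Benjamini--Hochberg (BH) procedure to the coefficients. For nonnegative filters, BH is known to control the false discovery rate (FDR) when the noise is Gaussian or the filters are boxes. We show that with Poisson noise and unequal weights it can fail completely: even with exact $p$-values, the FDR can be arbitrarily close to one at any nominal level. We then prove that a correction of at most one photon restores the nominal FDR, at every intensity and for any number of overlapping nonnegative filters. The reason is a decomposition theorem. Every vector of independent bounded variables is a random nondecreasing path evaluated at an independent point, and this point has an explicit law and differs from the sum of the variables by at most the range of one summand. Thus Efron's monotonicity theorem holds without log-concavity, up to one step. A sharper form holds for Poisson counts. The results extend to signed filters through a modified BH rule, and to hyperspectral data of unknown intensity with any spectral wavelet, including the biorthogonal Haar wavelet.
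\end{abstract}

\section{Introduction}

A photon-counting instrument delivers an array $\fv=(v_l)_{l\le n}$ of independent counts $v_l\sim\cP(\lambda_l)$. To find structure in the intensity, one computes many coefficients $d_i=\langle g_i,\fv\rangle$ with filters $g_1,\dots,g_m$ of various positions and scales, and keeps those that are significant. Box and Haar filters give coefficients with simple laws. Smooth filters fit real sources better, but give weighted Poisson sums with irregular laws. Zhang, Fadili, Starck and Digel \cite{ZFSD} addressed this conflict for individual tests, by comparing biorthogonal Haar (Bi-Haar) $p$-values with Haar ones. For global error control they point to the Benjamini--Hochberg (BH) procedure \cite{BH}, which targets the false discovery rate (FDR) and is in common use in astronomy \cite{Miller,Hopkins}.

The same conflict reappears there, because overlapping filters give dependent coefficients. BH is valid under a condition of positive regression dependence \cite{BY}. With Gaussian white noise, the condition holds for all nonnegative filters: the data are the sum of a multiple of $g_i$ and an independent residual, so they increase with $d_i$ when the residual is fixed. For other noises, the classical substitute is Efron's theorem \cite{Efron}. It states that independent log-concave variables, on the line or on the integers, are stochastically increasing in their sum. This covers unweighted Poisson counts, and FDR control is indeed known for sliding windows \cite{BDR}. It does not cover unequal weights. If $d=v_1+\frac12v_2$, then $d=\frac12$ forces $v_2=1$, while at low intensity $d=1$ nearly always means $v_2=0$.

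The finite-sample methods that do apply to weighted counts all alter the procedure. One may divide the level by $1+\frac12+\dots+\frac1m$ \cite{BY}, replace $p$-values by $e$-values \cite{WR}, calibrate each hypothesis separately \cite{FL}, or let only non-overlapping discoveries support one another \cite{NF}. We know of no result that justifies BH itself.

Here we show that BH with exact $p$-values is not valid for such filters, and that it becomes valid after a correction of at most one photon. The main result is a substitute for the Gaussian decomposition into a coefficient and an independent residual. It holds for arbitrary independent bounded variables (Theorem~\ref{thm:general}) and, with a smaller error, for Poisson counts and any filter (Theorem~\ref{thm:poisson}). FDR control follows (Theorems~\ref{thm:fdr} and~\ref{thm:hyper}), with no asymptotics and no lower bound on the intensity.

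Several ingredients are classical. Differentiating a probability along an exponential family is Fisher's fiducial device; see \cite{Lindley} for its relation to posterior distributions. It underlies the one-step tail bounds for the binomial and related laws in \cite{ZS,Harremoes}. Those results, like the sharp tail estimates for bounded sums in \cite{FGL}, concern the law of the sum alone, whereas we need the joint law of the sum and the data. Representing a measure by random chains is standard in Sperner theory \cite{Kleitman}, and the nested matching in Appendix~\ref{app:general} was suggested by the decomposition of a centered law into two-point laws \cite{Pinelis}.

Section~\ref{sec:fail} describes the failure of exact $p$-values and Section~\ref{sec:decomp} states the decomposition. The corrected tests are developed in Sections~\ref{sec:pval}--\ref{sec:algo}. Section~\ref{sec:res} gives two applications and Section~\ref{sec:conc} lists what remains open. The longer proofs are in the appendices.

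\section{Multiple hypothesis testing with overlapping filters}

All intensities are assumed positive and all filters nonzero. Given a background $\mu=(\mu_l)$, we test
\[
H_i:\quad g_{il}(\lambda_l-\mu_l)\le0\ \text{ for all } l ,\qquad i=1,\dots,m,
\]
and reject for large $d_i$. In particular, $H_i$ is true if $\lambda=\mu$ on the support of $g_i$. Deviations of both signs are sought by including both $g$ and $-g$ in the bank. Unknown backgrounds are treated in Section~\ref{sec:hyper}.

Let $m_0$ be the number of true hypotheses and $\cR$ the set of rejected ones. Then
\[
\FDR=\bE\,\frac{\#\{i\in\cR: H_i\text{ true}\}}{\max(|\cR|,1)} .
\]
Fix $\alpha\in(0,1)$. For $p$-values $p_1,\dots,p_m$ and a set $C\subset\{1,\dots,m\}$, put
\begin{equation}\label{eq:BH}
R_C=\max\bigl\{k\ge0:\ \#\{j\in C:p_j\le\alpha k/m\}\ge k\bigr\},\qquad
\cR_C=\{j\in C:p_j\le\alpha R_C/m\}.
\end{equation}
We have $|\cR_C|=R_C$, and $R_C$ is a nonincreasing function of each $p_j$. The BH procedure is the case $C=\{1,\dots,m\}$.

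\subsection{Failure of the exact $p$-values}\label{sec:fail}

The exact $p$-value of an observed coefficient $d_i=x$ is $\Pr_\mu(d_i\ge x)$. Coefficients of nonnegative filters are increasing functions of independent variables, so one might expect BH to be valid for them. The next proposition, proved in Appendix~\ref{app:fail}, shows that it is not.

\begin{prop}\label{prop:fail}
Let $\lambda=\mu$, so that all hypotheses are true, and apply BH to the exact $p$-values.
\begin{enumerate}
\item[(i)] For every $m$ and $\alpha$, there are $m$ nonnegative filters and a constant background for which
\[
\FDR=1-\exp\bigl\{-\alpha\bigl(1+\tfrac12+\dots+\tfrac1m\bigr)\bigr\}.
\]
\item[(ii)] For the filters $(1,\frac12,0)$ and $(0,\frac12,1)$ and the background $\mu\equiv\alpha/2$, we have $\FDR=1-e^{-3\alpha/2}$, which exceeds $\alpha$ when $\alpha\le\frac12$. The same holds for the $p$-values $\Pr_\mu(d_i\ge x-c)$, for any $0\le c<\frac12$.
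\end{enumerate}
\end{prop}

Part (i) uses low counts and rapidly decaying weights. It shows that nonnegativity of the filters does not remove the harmonic factor of \cite{BY}. By part (ii), a shift that works for all nonnegative banks must be at least half the largest weight.

\subsection{Separating a coefficient from the rest of the data}\label{sec:decomp}

Let $X$ be a nonconstant random variable such that $\psi(\theta)=\ln\bE e^{\theta X}$ is finite on $\bR$. Let $I$ be the interior of the convex hull of its support. Define
\begin{equation}\label{eq:Pi}
\Pi(x)=\frac{\int_{-\infty}^0e^{\theta x-\psi(\theta)}\,d\theta}{\int_{-\infty}^{\infty}e^{\theta x-\psi(\theta)}\,d\theta},\qquad x\in I,
\end{equation}
and set $\Pi(x)=1$ for $x\le\inf I$ and $\Pi(x)=0$ for $x\ge\sup I$. This is the posterior probability of a negative exponential tilt under a flat prior.

The integrals converge because $\psi(\theta)/\theta$ tends to the endpoints of $I$ as $\theta\to\pm\infty$. The integral over $\theta>0$ increases strictly with $x$, and it tends to infinity as $x\uparrow\sup I$. This follows from monotone convergence, using $\psi(\theta)\le\theta\sup I$ if the endpoint is finite. The integral over $\theta<0$ behaves symmetrically. Hence $\Pi$ is a continuous decreasing bijection from $I$ onto $(0,1)$. We write $\xi$ for a random variable with
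\[
\Pr(\xi\ge x)=\Pi(x),
\]
so that $\Pi(\xi)$ is uniform on $(0,1)$.

\begin{thm}\label{thm:general}
Let $Y=(Y_1,\dots,Y_n)$ have independent coordinates, each confined to an interval of length at most $L$, and suppose that $X=\sum_lY_l$ is nonconstant. There is a random path $S:I\to\bR^n$, independent of $\xi$, such that
\begin{enumerate}
\item[(i)] $S(\xi)$ has the law of $Y$;
\item[(ii)] every coordinate of $S$ is nondecreasing;
\item[(iii)] $\bigl|\sum_lS_l(x)-x\bigr|\le L$ for all $x\in I$.
\end{enumerate}
\end{thm}

In particular, the sum can be randomly perturbed by at most $L$ so that the whole vector is stochastically increasing in the perturbed value. No assumption is made on the shapes of the laws, and the perturbation does not grow with $n$. The path $S$ plays the part of the Gaussian residual. The proof is in Appendix~\ref{app:general}.

For a filter $g$, write $\fv\preceq_g\fv'$ if $v'_l\ge v_l$ where $g_l>0$, $v'_l\le v_l$ where $g_l<0$, and $v'_l=v_l$ where $g_l=0$. Let
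\begin{equation}\label{eq:ab}
a=\max_l\max(g_l,0),\qquad b=\max_l\max(-g_l,0)
\end{equation}
be the largest positive and negative contributions of one photon, in absolute value.

\begin{thm}\label{thm:poisson}
Let $v_l\sim\cP(\lambda_l)$ be independent and $X=\langle g,\fv\rangle$, so that $\psi(\theta)=\sum_l\lambda_l(e^{\theta g_l}-1)$. There is a random path $S$ of count arrays, indexed by $I$ and independent of $\xi$, such that
\begin{enumerate}
\item[(i)] $S(\xi)$ has the law of $\fv$;
\item[(ii)] $S(x)\preceq_gS(x')$ whenever $x\le x'$;
\item[(iii)] $x-a\le\langle g,S(x)\rangle\le x+b$ for all $x\in I$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:poisson}. For a nonnegative filter we have $b=0$, so the error is one-sided.

\subsection{$p$-values for data-dependent thresholds}\label{sec:pval}

Put $a=b=L$ in the setting of Theorem~\ref{thm:general}, and use \eqref{eq:ab} in that of Theorem~\ref{thm:poisson}. In both cases, we call
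\begin{equation}\label{eq:p}
p(x)=\Pi(x-b)
\end{equation}
the \emph{tilt $p$-value} of the observation $X=x$. It involves no randomization.

\begin{cor}\label{cor:key}
For every real $x$,
\begin{equation}\label{eq:sandwich}
\Pr(X\ge x)\le p(x)\le\Pr(X>x-a-b).
\end{equation}
Moreover, let $\beta$ be a positive measurable function of the data that is nondecreasing, coordinatewise in Theorem~\ref{thm:general} and for $\preceq_g$ in Theorem~\ref{thm:poisson}. Then
\begin{equation}\label{eq:key}
\bE\,\frac{\one\{p(X)\le\beta\}}{\beta}\le1 .
\end{equation}
\end{cor}

\begin{proof}
Realize the data as $S(\xi)$. Then $\xi-a\le X\le\xi+b$, which gives \eqref{eq:sandwich} since $\xi$ has no atoms. It also gives $p(X)\ge U$, where $U=\Pi(\xi)$ is uniform and independent of $S$.

We finish with an argument from \cite{BR}. Given $S$, we have $\beta=f(U)$ with $f$ nonincreasing. The set $\{u\in(0,1):u\le f(u)\}$ is an interval with endpoints $0$ and some $u_0>0$. If $u<u'<u_0$, then $f(u)\ge f(u')\ge u'$, so $f\ge u_0$ on $(0,u_0)$. The conditional expectation in \eqref{eq:key} is therefore at most $\int_0^{u_0}du/f(u)\le1$.
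\end{proof}

For constant $\beta$, inequality \eqref{eq:key} is the usual validity of a $p$-value. Its use is that the threshold may depend on the same photons as the coefficient. For a box filter, \eqref{eq:sandwich} shows that the tilt $p$-value equals the exact Poisson $p$-value.

\subsection{Thresholds controlling the FDR}\label{sec:fdr}

Call a set $C$ of filters \emph{coherent} if $g_{il}g_{jl}\ge0$ for all $i,j\in C$ and all $l$. Any set of nonnegative filters is coherent, and so is any set of filters with disjoint supports.

\begin{thm}\label{thm:fdr}
Let $p_i$ be the tilt $p$-value of $d_i$, computed under the background $\mu$.
\begin{enumerate}
\item[(i)] If the bank is coherent, in particular if all filters are nonnegative, then the BH procedure satisfies $\FDR\le\alpha m_0/m$.
\item[(ii)] For an arbitrary bank and any fixed collection $\cC$ of coherent sets, the rejection set $\cR=\bigcup_{C\in\cC}\cR_C$ satisfies $\FDR\le\alpha m_0/m$.
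\end{enumerate}
Both statements remain true if $p_i$ is replaced by any larger nonincreasing function of $d_i$, such as the right-hand side of \eqref{eq:sandwich}. They also hold for arbitrary independent bounded nonconstant variables $v_l$, when $H_i$ specifies their laws on the support of $g_i$ and $a_i=b_i$ is the largest range of the terms $g_{il}v_l$ under $H_i$.
\end{thm}

\begin{proof}
Part (i) is a special case of (ii). Fix a true hypothesis $H_i$, and let $r_i$ be the largest of $1$ and the numbers $R_C$ with $i\in C\in\cC$. If $i\in\cR$, then $p_i\le\alpha r_i/m$ and $|\cR|\ge r_i$. The contribution of $i$ to the FDR is thus at most
\begin{equation}\label{eq:term}
\frac\alpha m\,\bE\,\frac{\one\{p_i\le\beta\}}{\beta},\qquad\beta=\frac{\alpha r_i}{m}.
\end{equation}
Suppose that $\fv\preceq_{g_i}\fv'$ and that $j$ shares a coherent set with $i$. Then $g_{jl}(v'_l-v_l)\ge0$ for every $l$. Passing from $\fv$ to $\fv'$ therefore does not decrease $d_j$ and does not increase $p_j$. Hence $\beta$ is nondecreasing for $\preceq_{g_i}$.

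Let $\psi_\mu$ and $\psi_\lambda$ be the cumulant functions of $d_i$ under the two intensities. Under $H_i$, the difference $\psi_\mu(\theta)-\psi_\lambda(\theta)=\sum_l(\mu_l-\lambda_l)(e^{\theta g_{il}}-1)$ is nonnegative for $\theta>0$ and nonpositive for $\theta<0$. By \eqref{eq:Pi}, $p_i$ is at least the tilt $p$-value computed under the true intensity $\lambda$. So \eqref{eq:key} bounds \eqref{eq:term} by $\alpha/m$, and we sum over the true hypotheses.

The argument is unchanged for larger nonincreasing $p$-values. For bounded variables, condition on those outside the support of $g_i$ and apply \eqref{eq:key} to $Y_l=g_{il}v_l$.
\end{proof}

The union in (ii) follows an idea of Nguyen and Fithian \cite{NF}, who use sets of independent $p$-values. Here the filters within a set may overlap.

Some restriction on the bank is unavoidable in (i). At high intensity the coefficients become Gaussian and the correction becomes negligible, and BH can exceed its level for two negatively correlated Gaussian statistics \cite{SC}.

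\subsection{Summary of the detection procedure}\label{sec:algo}

The path $S$ is needed only in the proofs. In practice, each $p$-value is a ratio of two integrals of a positive log-concave function of one variable. When the background is constant, all translates of a filter share the same function $\Pi$.

\begin{algorithm}[H]
\caption{Detection at a prescribed FDR $\alpha$}
\begin{algorithmic}[1]
\STATE Before seeing the data, choose a collection $\cC$ of coherent sets (the whole bank if it is coherent)
\FOR{$i=1$ to $m$}
\STATE Compute $d_i=\langle g_i,\fv\rangle$
\STATE Compute $p_i$ from \eqref{eq:Pi} and \eqref{eq:p}, with $\psi(\theta)=\sum_l\mu_l(e^{\theta g_{il}}-1)$
\ENDFOR
\STATE Compute the sets $\cR_C$ of \eqref{eq:BH} and keep the coefficients in $\bigcup_{C\in\cC}\cR_C$
\end{algorithmic}
\end{algorithm}

\section{Applications}\label{sec:res}

\subsection{Source detection on a known background}

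Let the bank consist of nonnegative kernels at any positions and scales. Examples are point spread functions, which may vary over the field, and the $B$-spline scaling functions of a decimated or undecimated transform. Then $H_i$ says that the intensity does not exceed the background under the $i$-th kernel. By Theorem~\ref{thm:fdr}(i), a single run of BH over all positions and scales controls the FDR, in any dimension.

The cost is explicit. By \eqref{eq:sandwich}, the tilt $p$-value at $x+a_i$ is at most the exact $p$-value at $x$. Hence every discovery that BH makes from the exact $p$-values of $(d_i)$ is also made from the tilt $p$-values of $(d_i+a_i)$. Here $a_i$ is the contribution of one photon at the peak of the kernel. It depends neither on $m$ nor on the intensity, whereas the standard deviation of $d_i$ grows like the square root of the intensity. By Proposition~\ref{prop:fail}(ii), this shift is optimal within a factor of two.

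\subsection{Hyperspectral data of unknown intensity}\label{sec:hyper}

Let $v(s,\nu)$ be the count at position $s$ in the spectral or temporal bin $\nu$. As in the 2D+1D transform of \cite{ZFSD}, consider separable coefficients
\[
d_i=\sum_s\sum_{\nu\in B_i}h_i(s)\,w_i(\nu)\,v(s,\nu).
\]
Here $h_i\ge0$ is a spatial kernel and $w_i$ is any nonconstant filter on a spectral window $B_i$. We test
\[
H_i:\quad\lambda(s,\cdot)\text{ is constant on }B_i\text{ for every }s\text{ with }h_i(s)>0.
\]
These constants are unknown and may vary arbitrarily with $s$. Put $n_i(s)=\sum_{\nu\in B_i}v(s,\nu)$ and
\[
\psi_i(\theta)=\sum_sn_i(s)\ln\Bigl(\frac1{|B_i|}\sum_{\nu\in B_i}e^{\theta h_i(s)w_i(\nu)}\Bigr),\qquad
L_i=\bigl(\max_{B_i}w_i-\min_{B_i}w_i\bigr)\max_sh_i(s).
\]
Let $\Pi_i$ be given by \eqref{eq:Pi} with $\psi=\psi_i$, and let $p_i=\Pi_i(d_i-L_i)$. If $\{h_i>0\}\times B_i$ contains no photon, let $p_i=1$.

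\begin{thm}\label{thm:hyper}
Let $\cC$ be a fixed collection of sets such that any two members $i,j$ of the same set satisfy either $(w_i,B_i)=(w_j,B_j)$ or $B_i\cap B_j=\emptyset$. Then $\cR=\bigcup_{C\in\cC}\cR_C$ has $\FDR\le\alpha m_0/m$ for every intensity.
\end{thm}

\begin{proof}
Fix a true $H_i$ and define $\beta$ as in \eqref{eq:term}. Condition on the totals $n_i(s)$ and on all counts outside $\{h_i>0\}\times B_i$. We may assume that this region contains a photon, since otherwise $p_i=1>\beta$. Its photons have fixed positions $s_k$, and their bins $\nu_k$ may be taken independent and uniform on $B_i$. Thus $d_i$ is the sum of the independent variables $Y_k=h_i(s_k)w_i(\nu_k)$. Their ranges are at most $L_i$, and the cumulant function of their sum is $\psi_i$.

Let $j$ share a set of $\cC$ with $i$. If $B_j\cap B_i=\emptyset$, the conditioning fixes $p_j$. Otherwise it fixes $\psi_j$, and
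\[
d_j=\text{constant}+\sum_k\frac{h_j(s_k)}{h_i(s_k)}\,Y_k .
\]
Hence $\beta$ is nondecreasing in $(Y_k)$. Inequality \eqref{eq:key}, applied conditionally, bounds \eqref{eq:term} by $\alpha/m$.
\end{proof}

With a single spectral filter, the procedure is plain BH over all spatial positions and scales. This covers the search for an emission line with a Bi-Haar or any other wavelet. It also covers the search for sources that have brightened between two equal exposures, with $w=(-1,1)$. For a full decimated Bi-Haar transform along $\nu$, each filter occupies three consecutive blocks. Six sets per spectral scale then suffice, one for each sign and each position modulo three.

\section{Conclusion}\label{sec:conc}

Exact $p$-values of smooth filters do not make the BH procedure valid for Poisson data. For nonnegative filters, and more generally for coherent banks, a correction on the scale of one photon does. This comes from a general property of independent bounded variables: they increase jointly with a quantity that lies within one step of their sum.

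Two questions remain. For nonnegative filters, the smallest universal shift lies between half the largest weight and the largest weight, and we have not determined it. For banks with conflicting signs, such as a complete Bi-Haar basis, our guarantee concerns the union rule of Theorem~\ref{thm:fdr}(ii), which can be more conservative than BH. Whether plain BH is valid for that particular basis is not decided here.

\appendix

\section{Proof of Proposition~\ref{prop:fail}}\label{app:fail}

(i) We realize with filters the type of extremal configuration found by Hommel \cite{Hommel}. Index the pixels by pairs $(k,s)$, with $1\le k\le m$ and $s$ an integer modulo $m$. Give pixel $(k,s)$ the intensity $\alpha/(mk)$. Fix $\eta\in(0,1)$. Filter $i$ has weight $\eta^k$ on the $k$ pixels $(k,i),\dots,(k,i+k-1)$, for each $k$, and weight zero elsewhere.

Then $d_i=\sum_k\eta^kM_k$, with independent $M_k\sim\cP(\alpha/m)$. The event $d_i\ge\eta^k$ requires $M_1+\dots+M_k\ge1$ or $\sum_{k'>k}M_{k'}\ge1/\eta$. By Markov's inequality,
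\[
\Pr(d_i\ge\eta^k)\le1-e^{-\alpha k/m}+\alpha\eta\le\alpha k/m\qquad(1\le k\le m),
\]
provided that $\eta$ is small enough. A photon in pixel $(k,s)$ is seen with weight $\eta^k$ by $k$ filters. It therefore produces $k$ exact $p$-values not exceeding $\alpha k/m$, and BH makes a rejection. If there is no photon, all $p$-values equal one.

Every rejection is false, so the FDR is the probability that the array contains a photon. The total intensity is $\alpha\sum_{k\le m}1/k$, which gives the formula. To make the background constant, split each pixel $(k,s)$ into $m!/k$ pixels of equal intensity with the same weights.

(ii) Write $\mu=\alpha/2$. We have $\Pr(d_i\ge\frac12)=1-e^{-\alpha}\le\alpha$. Also $\Pr(d_i\ge1)=1-(1+\mu)e^{-2\mu}\le\alpha/2$, because $e^{2\mu}\le(1+\mu)/(1-\mu)$. A photon in an outer pixel thus gives one $p$-value at most $\alpha/2$, and a photon in the middle pixel gives two $p$-values at most $\alpha$. As before, $\FDR=1-e^{-3\alpha/2}$. This function is concave, vanishes at $0$ and exceeds $\frac12$ at $\alpha=\frac12$, so it exceeds $\alpha$ on $(0,\frac12]$. Since $d_i$ is a multiple of $\frac12$, a shift $c<\frac12$ changes no $p$-value. \qed

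\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

As the tilt runs from $-\infty$ to $+\infty$, it carries a unit of probability from the smallest configuration to the largest. We rearrange this flow, on each coordinate line, into nested jumps. We then distribute the law of $Y$ along these jumps.

Constant coordinates can be ignored. Until Step 4, assume that each $Y_l$ takes finitely many values, and at least two. Let $\Omega$ be the product of the supports, with least element $y^{\min}$ and greatest element $y^{\max}$. For $y\in\Omega$, write $X(y)=\sum_ly_l$ and
\[
P_\theta(y)=\Pr(Y=y)\,e^{\theta X(y)-\psi(\theta)}.
\]
Under $P_\theta$ the coordinates are independent, and their means $\bar y_l(\theta)$ increase with $\theta$. The law $P_\theta$ concentrates on $y^{\min}$ as $\theta\to-\infty$ and on $y^{\max}$ as $\theta\to+\infty$. Also,
\begin{equation}\label{eq:deriv}
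\frac{d}{d\theta}P_\theta(y)=\sum_l\bigl(y_l-\bar y_l(\theta)\bigr)P_\theta(y).
\end{equation}

\paragraph{Step 1: the flow along one line.}
A \emph{line} is obtained by fixing all coordinates but one, say the $l$-th, which runs over its values $s_0<\dots<s_r$. Denote its points by $y^0,\dots,y^r$, and put $x_k=X(y^k)$ and $\Pi_k=\Pi(x_k)$. Let $\pi_k(\theta)=P_\theta(Y_l=s_k)$. Let $Q(\theta)$ be the $P_\theta$-probability of the fixed values of the other coordinates, so that $P_\theta(y^k)=Q\pi_k$. For $1\le k\le r$, define
\begin{equation}\label{eq:f}
f_k(\theta)=Q(\theta)\,\frac{d}{d\theta}P_\theta(Y_l\ge s_k)=Q\sum_{i<k\le j}(s_j-s_i)\,\pi_i\pi_j>0,
\end{equation}
and let $f_0=f_{r+1}=0$. These functions are integrable because $Q\le1$, and
\begin{equation}\label{eq:df}
f_k-f_{k+1}=Q\pi_k'=\bigl(s_k-\bar y_l(\theta)\bigr)P_\theta(y^k),\qquad0\le k\le r.
\end{equation}
Put $c_k=\int_{\bR}f_k$ and $c_k^-=\int_{-\infty}^0f_k$. For $0\le k\le r$, put
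\begin{equation}\label{eq:omega}
\omega_k=(c_k^--c_{k+1}^-)-\Pi_k(c_k-c_{k+1})
=\int_{\bR}\bigl(\one_{\theta<0}-\Pi_k\bigr)\bigl(s_k-\bar y_l(\theta)\bigr)P_\theta(y^k)\,d\theta .
\end{equation}
We need three facts.

\smallskip
(a) \emph{The sequence $c_1,\dots,c_r$ is unimodal.} For $0<k<r$, the function $\pi_k$ vanishes at $\pm\infty$, so $c_k-c_{k+1}=-\int Q'\pi_k$. The function $Q$ is bounded, and it is log-concave because $\ln Q$ is an affine function minus a cumulant function. If $Q$ is monotone, then so is $(c_k)_{1\le k\le r}$. Otherwise there is $\theta^*$ such that $Q'\ge0$ before $\theta^*$ and $Q'\le0$ after it. The ratio $\pi_k(\theta)/\pi_k(\theta^*)$ equals $e^{(\theta-\theta^*)s_k}$ times a positive function not depending on $k$. Hence $-Q'(\theta)\pi_k(\theta)/\pi_k(\theta^*)$ is nondecreasing in $k$ for every $\theta$. So is its integral $(c_k-c_{k+1})/\pi_k(\theta^*)$, which proves (a).

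\smallskip
(b) \emph{The ratios $\rho_k=c_k^-/c_k$, $1\le k\le r$, are nonincreasing.} Fix $0<k<r$ and set, under $P_\theta$,
\[
z=\frac{\bE[Y_l-s_k\mid Y_l\ge s_k]}{\bE[s_k-Y_l\mid Y_l\le s_k]},\quad
\tau=P_\theta(Y_l>s_k\mid Y_l\ge s_k),\quad
\sigma=P_\theta(Y_l<s_k\mid Y_l\le s_k).
\]
Writing $s_j-s_i=(s_j-s_k)+(s_k-s_i)$ in \eqref{eq:f} gives
\[
\frac{f_{k+1}}{f_k}
=\frac{P_\theta(Y_l\le s_k)\,\bE(Y_l-s_k)_++P_\theta(Y_l>s_k)\,\bE(s_k-Y_l)_+}
{P_\theta(Y_l<s_k)\,\bE(Y_l-s_k)_++P_\theta(Y_l\ge s_k)\,\bE(s_k-Y_l)_+}
=\frac{z+\tau}{\sigma z+1}.
\]
Both conditional laws increase stochastically with $\theta$. So $z$ and $\tau$ increase, and $\sigma$ decreases. The last fraction increases in $\tau$, decreases in $\sigma$, and increases in $z$ because $\sigma\tau\le1$. Thus $f_{k+1}/f_k$ is nondecreasing in $\theta$. Comparing it with its value at $0$ on each half-line gives $\rho_{k+1}\le\rho_k$.

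\smallskip
(c) \emph{Each $\omega_k$ is nonnegative.} If $x_k\in I$, then $\int(\one_{\theta<0}-\Pi_k)P_\theta(y^k)\,d\theta=0$ by \eqref{eq:Pi}. We may therefore replace the constant $s_k$ by $\bar y_l(0)$ in \eqref{eq:omega}, and the integrand becomes nonnegative. Otherwise, either $y^k=y^{\min}$ and $\Pi_k=1$, or $y^k=y^{\max}$ and $\Pi_k=0$. In both cases the integrand in \eqref{eq:omega} is already nonnegative.

\paragraph{Step 2: nested arrows.}
Let $0=q_0<q_1<\dots<q_T$ be the distinct values of $c_0,\dots,c_{r+1}$. By (a), for $1\le t\le T$ the set $\{k:c_k>q_{t-1}\}$ has the form $\{i_t+1,\dots,j_t\}$ with $i_t<j_t$. Draw an arrow from $y^{i_t}$ to $y^{j_t}$, and give it the \emph{weight} $W_t$ and the \emph{demand} $D_t$ defined by
\[
W_t=q_t-q_{t-1},\qquad D_t=W_t\,(\Pi_{i_t}-\Pi_{j_t}).
\]
The intervals $[i_t,j_t]$ shrink as $t$ increases, and $[i_1,j_1]=[0,r]$. The arrows that span the gap between $y^{k-1}$ and $y^k$ have total weight $c_k$. Hence the weight arriving at $y^k$ minus the weight leaving it is $c_k-c_{k+1}$.

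We claim that
\begin{equation}\label{eq:hall}
\sum_{t'\ge t}D_{t'}\le\sum_{k=i_t}^{j_t}\omega_k\quad(1\le t\le T),\qquad\text{with equality for }t=1.
\end{equation}
Write $q=q_{t-1}$, $i=i_t$ and $j=j_t$. The left side equals $\sum_{k=i+1}^j(c_k-q)(\Pi_{k-1}-\Pi_k)$. Summing \eqref{eq:omega} by parts, we find that the right side minus the left side is
\begin{equation}\label{eq:gap}
\bigl[c_i^-+\Pi_i(q-c_i)\bigr]-\bigl[c_{j+1}^-+\Pi_j(q-c_{j+1})\bigr].
\end{equation}
Both brackets vanish for $t=1$. In general $c_i\le q<c_{i+1}$, so $q=(1-\gamma)c_i+\gamma c_{i+1}$ with $\gamma\in[0,1)$. The inequality $\omega_i\ge0$ reads $\Pi_i(c_{i+1}-c_i)\ge c_{i+1}^--c_i^-$. Together with (b), it gives
\[
c_i^-+\Pi_i(q-c_i)\ge(1-\gamma)c_i^-+\gamma c_{i+1}^-\ge\rho_{i+1}\,q .
\]
Likewise $q=(1-\gamma')c_{j+1}+\gamma'c_j$ with $\gamma'\in[0,1)$. From $\omega_j\ge0$ and (b),
\[
c_{j+1}^-+\Pi_j(q-c_{j+1})\le(1-\gamma')c_{j+1}^-+\gamma'c_j^-\le\rho_j\,q .
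\]
These estimates include the cases $i=0$ and $j=r$, since $f_0=f_{r+1}=0$. As $i+1\le j$, fact (b) shows that \eqref{eq:gap} is nonnegative. This proves \eqref{eq:hall}.

Regard $(\omega_k)$ as a measure on $\{0,\dots,r\}$. Treat the arrows in the order $t=T,T-1,\dots,1$, and let arrow $t$ take mass $D_t$ from what remains of this measure on $[i_t,j_t]$. By \eqref{eq:hall}, enough is always available, and nothing remains at the end. We obtain numbers $\omega_k^t\ge0$, vanishing for $k\notin[i_t,j_t]$, such that
\begin{equation}\label{eq:alloc}
\sum_k\omega_k^t=D_t,\qquad\sum_t\omega_k^t=\omega_k .
\end{equation}

\paragraph{Step 3: the path.}
Carry out Steps 1 and 2 on every line of $\Omega$. By \eqref{eq:df} and \eqref{eq:deriv}, the total weight arriving at a point $y$ minus the total weight leaving it is
\[
\int_{\bR}\frac{d}{d\theta}P_\theta(y)\,d\theta=\one\{y=y^{\max}\}-\one\{y=y^{\min}\}.
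\]
The arrows thus form a unit flow from $y^{\min}$ to $y^{\max}$, and each of them strictly increases $X$. Independently of $\xi$, start a walk at $y^{\min}$ and repeatedly follow an outgoing arrow, chosen with probability proportional to its weight. By induction on $X(y)$, each arrow is used with probability equal to its weight. The walk ends at $y^{\max}$.

Suppose that the walk uses arrow $t$ of some line. By \eqref{eq:alloc}, the interval $[x_{i_t},x_{j_t})$ has $\xi$-probability $\Pi_{i_t}-\Pi_{j_t}=\sum_k\omega_k^t/W_t$. Cut it into consecutive, possibly empty, intervals of $\xi$-probabilities $\omega_k^t/W_t$, $k=i_t,\dots,j_t$. Set $S(x)=y^k$ on the $k$-th of them. This defines $S$ on all of $I$.

Property (ii) holds by construction. Both $x$ and $X(S(x))$ lie in $[x_{i_t},x_{j_t}]$, an interval of length at most $L$, which gives (iii). By \eqref{eq:alloc}, $\Pr(S(\xi)=y)$ is the sum of the numbers $\omega_k$ attached to $y$ on the $n$ lines through it. By \eqref{eq:omega} and \eqref{eq:deriv}, this sum is
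\begin{align*}
\int_{\bR}\bigl(\one_{\theta<0}-\Pi(X(y))\bigr)\frac{d}{d\theta}P_\theta(y)\,d\theta
={}&P_0(y)-\one\{y=y^{\min}\}\\
&-\Pi(X(y))\bigl(\one\{y=y^{\max}\}-\one\{y=y^{\min}\}\bigr).
\end{align*}
It equals $P_0(y)$, because $\Pi(X(y^{\min}))=1$ and $\Pi(X(y^{\max}))=0$. This proves (i).

\paragraph{Step 4: general bounded laws.}
Round each $Y_l$ down to a grid of mesh $1/N$ that starts at the left end of its interval. For large $N$ the rounded vector $Y^N$ has a nonconstant sum. Let $\psi^N$, $\Pi^N$ and $S^N$ be the corresponding objects. Since $|\psi^N(\theta)-\psi(\theta)|\le n|\theta|/N$, dominated convergence gives $\Pi^N\to\Pi$ on $I$. Hence the uniformly bounded functions $\chi^N(u)=(\Pi^N)^{-1}(1-u)$ converge on $(0,1)$ to $\chi(u)=\Pi^{-1}(1-u)$.

The maps $S^N\circ\chi^N$ belong to the set of coordinatewise nondecreasing maps from $(0,1)$ into a fixed box. This set is compact in $L^1$ by Helly's theorem. A subsequence therefore converges in law to a random nondecreasing map $Z$, which we take right-continuous. For every Lipschitz function $\varphi$,
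\[
\bE\int_0^1\varphi(Z(u))\,du=\lim\bE\varphi(Y^N)=\bE\varphi(Y).
\]
Passing to the limit also gives $\bE\int_0^1\bigl(|\sum_lZ_l(u)-\chi(u)|-L\bigr)_+du=0$. By right-continuity, almost surely the integrand vanishes for all $u$. The path $S=Z\circ\chi^{-1}$, taken independent of $\xi$, has the three required properties. \qed

\section{Proof of Theorem~\ref{thm:poisson}}\label{app:poisson}

Let $\mathcal N_1,\dots,\mathcal N_n$ be independent Poisson processes of rate one, and set
\[
V_l(\theta)=\mathcal N_l\bigl(\lambda_le^{\theta g_l}\bigr),\qquad\theta\in\bR .
\]
Then $V(0)$ has the law of $\fv$, and for every count array $y$,
\[
\Pr(V(\theta)=y)=\Pr(\fv=y)\,e^{\theta\langle g,y\rangle-\psi(\theta)}.
\]
The process $V$ is nondecreasing for $\preceq_g$. Almost surely it has finitely many jumps in each bounded time interval. Each jump adds a photon of positive weight or removes one of negative weight, so no state is visited twice. The value $\langle g,V(\theta)\rangle$ tends to $\inf I$ as $\theta\to-\infty$ and to $\sup I$ as $\theta\to+\infty$.

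Let $e_l$ denote one photon in pixel $l$. A jump crosses an edge $\{y,y+e_l\}$ with $g_l\ne0$, in the direction given by the sign of $g_l$. Give this edge the \emph{label} $\ell=\langle g,y+e_l\rangle$, which belongs to $I$. The edge is crossed at time $\theta$ when $\lambda_le^{\theta g_l}$ is the $(y_l+1)$-th point of $\mathcal N_l$ and the other coordinates agree with $y$. That point has density $e^{-t}t^{y_l}/y_l!$. The probability of a crossing in $d\theta$ is therefore
\[
|g_l|\lambda_le^{\theta g_l}\Pr(V(\theta)=y)\,d\theta
=|g_l|\lambda_l\Pr(\fv=y)\,e^{\theta\ell-\psi(\theta)}\,d\theta .
\]
Comparing with \eqref{eq:Pi}, we obtain for every edge
\begin{equation}\label{eq:edge}
\Pr(\text{the edge is crossed before time }0)=\Pi(\ell)\,\Pr(\text{the edge is crossed}).
\end{equation}

For a visited state $y$, let $\ell^-(y)$ and $\ell^+(y)$ be the labels of the edges through which it is entered and left. There is an initial state only if $g\ge0$. It has $\langle g,y\rangle=0=\inf I$; we put $\ell^-(y)=0$ and regard it as entered at time $-\infty$. Likewise, there is a final state only if $g\le0$; we put $\ell^+(y)=0=\sup I$ and regard it as left at time $+\infty$.

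Write $d=\langle g,y\rangle$. The entry label is $d$ if a photon has been added, and $d+g_l$ with $g_l<0$ if one has been removed. The exit label is $d+g_l$ with $g_l>0$ if a photon is added, and $d$ if one is removed. In all cases,
\begin{equation}\label{eq:labels}
d-b\le\ell^-(y)\le d\le\ell^+(y)\le d+a .
\end{equation}
So the labels are nondecreasing along the trajectory. The intervals $[\ell^-(y),\ell^+(y))$ of successive states, some of which may be empty, are adjacent and cover $I$. Define $S(x)$ to be the state whose interval contains $x$. Property (ii) is inherited from $V$, and (iii) follows from \eqref{eq:labels}.

Finally, take $\xi$ independent of $V$. Summing \eqref{eq:edge} over the edges that enter $y$ and over those that leave it, we get
\begin{align*}
\Pr(S(\xi)=y)&=\bE\Bigl[\one\{y\text{ is visited}\}\bigl(\Pi(\ell^-(y))-\Pi(\ell^+(y))\bigr)\Bigr]\\
&=\Pr(y\text{ is entered before time }0)-\Pr(y\text{ is left before time }0)\\
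&=\Pr(V(0)=y).
\end{align*}
Initial and final states are covered because $\Pi(\inf I)=1$ and $\Pi(\sup I)=0$. This proves (i). \qed

\begin{thebibliography}{99}

\bibitem{ZFSD} B. Zhang, M. J. Fadili, J.-L. Starck, S. W. Digel, Fast Poisson noise removal by biorthogonal Haar domain hypothesis testing, Stat. Methodol. 5 (2008) 387--396; arXiv:math/0608631.

\bibitem{BH} Y. Benjamini, Y. Hochberg, Controlling the false discovery rate: a practical and powerful approach to multiple testing, J. Roy. Statist. Soc. B 57 (1995) 289--300.

\bibitem{Miller} C. J. Miller et al., Controlling the false-discovery rate in astrophysical data analysis, Astron. J. 122 (2001) 3492--3505.

\bibitem{Hopkins} A. M. Hopkins et al., A new source detection algorithm using the false-discovery rate, Astron. J. 123 (2002) 1086--1094.

\bibitem{BY} Y. Benjamini, D. Yekutieli, The control of the false discovery rate in multiple testing under dependency, Ann. Statist. 29 (2001) 1165--1188.

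\bibitem{Efron} B. Efron, Increasing properties of P\'olya frequency functions, Ann. Math. Statist. 36 (1965) 272--279.

\bibitem{BDR} G. Blanchard, S. Delattre, E. Roquain, Testing over a continuum of null hypotheses with false discovery rate control, Bernoulli 20 (2014) 304--333.

\bibitem{WR} R. Wang, A. Ramdas, False discovery rate control with e-values, J. Roy. Statist. Soc. B 84 (2022) 822--852.

\bibitem{FL} W. Fithian, L. Lei, Conditional calibration for false discovery rate control under dependence, Ann. Statist. 50 (2022) 3091--3118.

\bibitem{NF} D. T. Nguyen, W. Fithian, Controlling the false discovery rate under a non-parametric graphical dependence model, preprint (2025).

\bibitem{Lindley} D. V. Lindley, Fiducial distributions and Bayes' theorem, J. Roy. Statist. Soc. B 20 (1958) 102--107.

\bibitem{ZS} A. M. Zubkov, A. A. Serov, A full proof of universal inequalities for the distribution function of the binomial law, arXiv:1207.3838.

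\bibitem{Harremoes} P. Harremo\"es, Bounds on tail probabilities in exponential families, arXiv:1601.05179.

\bibitem{FGL} X. Fan, I. Grama, Q. Liu, Sharp large deviation probabilities for sums of independent bounded random variables, arXiv:1206.2501.

\bibitem{Kleitman} D. J. Kleitman, On an extremal property of antichains in partial orders: the LYM property and some of its implications and applications, in: Combinatorics, Math. Centre Tracts, Amsterdam, 1974.

\bibitem{Pinelis} I. Pinelis, Optimal two-value zero-mean disintegration of zero-mean random variables, Electron. J. Probab. 14 (2009) 663--727.

\bibitem{BR} G. Blanchard, E. Roquain, Two simple sufficient conditions for FDR control, Electron. J. Stat. 2 (2008) 963--992.

\bibitem{SC} E. Samuel-Cahn, Is the Simes improved Bonferroni procedure conservative?, Biometrika 83 (1996) 928--933.

\bibitem{Hommel} G. Hommel, Tests of the overall hypothesis for arbitrary dependence structures, Biometrical J. 25 (1983) 423--430.

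\end{thebibliography}

\end{document}
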